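# The Price of Missing Labels in Coincident Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Coincident learning (CoAD) trains an anomaly detector on two conditionally independent inputs by maximizing a label-free lower bound on the $F_\beta$ score. In experiments it often comes close to supervised training. This paper determines how close any label-free method can be guaranteed to come, given the exact unlabeled distribution and the anomaly fraction $\alpha$. If both inputs are informative, one third of the best supervised score can always be attained, and this constant is optimal as $\alpha\to0$. With $K$ anomaly types and linearly independent class distributions in each input, the optimal ratio tends to $1/(2K+1)$. Each of the two design choices in CoAD rules out a constant ratio. For detectors that multiply the outputs of two single-input models, the optimal ratio is $(1+o(1))\beta\sqrt\alpha/2$. Maximizing even the sharpest valid lower bound also gives a vanishing ratio, and we find the exact limiting trade-off between that bound and the ratio.

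## 1 Introduction

Large instruments record many examples of their own faults, but few of these examples are ever labeled. Humble, Zhang, O'Shea, Darve and Ratner [1] proposed CoAD for the case where the measurements split into two inputs $s$ and $q$ that are independent given the label. One model reads each input, and an alarm is raised when both fire. The models are trained to maximize an unlabeled statistic $\hat F_\beta$, which bounds the true $F_\beta$ from below. The method has since been applied to tokamak and gravitational-wave data [2, 3], and near-supervised performance is reported in [1, 3].

Existing theory does not say how much of this performance can be guaranteed. It falls into three groups. Identification results recover the hidden classes, but need a third input or further conditions on the class distributions [4, 5, 6, 7]. Partial identification results describe all the labelings that fit the data [4, 8]. Evaluation results bound the score of a given detector [1, 9]. A lower bound on the score of one detector, however, does not measure how much better another detector could have done.

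This work compares label-free detectors directly with the best supervised detector. We find the optimal worst-case ratio between their scores for rare anomalies, both for general detectors and for detectors of the CoAD form.

The difficulty is already visible with two alarm bits. Suppose that each fires on a small fraction $\alpha$ of examples, and that half of its alarms coincide with an alarm of the other. Either bit could be a perfect detector, and unlabeled data cannot tell which. Labels give $F_1=1$. In both cases CoAD keeps only the coincidences and scores $2/3$, whereas accepting either alarm scores $4/5$. Part of the gap to supervision is therefore unavoidable, and part can be recovered by hedging between explanations of the data.

### 1.1 Contributions

We work at the population level, with $\alpha$ known and $\beta\in(0,\infty)$ fixed. There are at most $K$ anomaly types. The inputs are independent within each class, and the class distributions are linearly independent in each input. Our contributions are:

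1. We show that a label-free detector can always reach $1/3$ of the supervised optimum when $K=1$, and $1/(2K+1)-O(\sqrt\alpha)$ of it in general (Theorem 2.1).
2. We construct distributions on which no method beats $1/(2K+1)+o(1)$ as $\alpha\to0$ (Theorem 2.2).
3. We show that, as $\alpha\to0$, a method can keep a fraction $\lambda$ of the best certifiable score and a fraction $\rho$ of the supervised score exactly when $\max\{\lambda,\rho\}+2K\rho\le1$ (Theorem 2.3).
4. We show that the optimal ratio for coincidence detectors is $(1+o(1))\beta\sqrt\alpha/2$ (Theorem 2.4). For the exact maximizer of $\hat F_\beta$, the worst-case ratio is $O(\alpha)$ (Proposition 4.2).

## 2 Label-Free Detection

Let $\mathcal D$ be the law of $(s,q)$, with marginals $P$ and $Q$. We write $R(h)=\int h\,dR$ for a measure $R$. Fix $\alpha\in(0,1/2]$ and put $c=\alpha\beta^2$. An *explanation* $\omega$ of $\mathcal D$ is a decomposition into product probability measures,

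$$\mathcal D=\sum_{i=0}^k\pi_i\,P_i\times Q_i,\qquad 1\le k\le K,\quad \pi_i>0,\quad \pi_0=1-\alpha,$$

in which $P_0,\dots,P_k$ are linearly independent, and so are $Q_0,\dots,Q_k$. Class $0$ is normal, and $N_\omega=\sum_{i\ge1}\pi_iP_i\times Q_i$ is the anomalous part of $\mathcal D$. We only consider laws that have an explanation.

For $K=1$ this is the conditional independence assumption of [1], together with $P_0\ne P_1$ and $Q_0\ne Q_1$. Some such condition is needed: if $Q_0=Q_1$ were allowed, any set of $s$-values of mass $\alpha$ could be the anomalous class of a product law. Larger $K$ allows several kinds of fault.

A *detector* is a measurable function $h(s,q)\in[0,1]$, read as the probability of raising an alarm. Its $F_\beta$ score under $\omega$, and the supervised optimum, are

$$F_\omega(h)=\frac{(1+\beta^2)\,N_\omega(h)}{\mathcal D(h)+c},\qquad F^*_\omega=\max_hF_\omega(h).$$

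A *label-free method* chooses $h$ from $\mathcal D$, $\alpha$ and $\beta$. The best ratio it can guarantee is

$$\rho_K(\alpha,\beta)=\inf_{\mathcal D}\ \sup_h\ \inf_\omega\ \frac{F_\omega(h)}{F^*_\omega}.$$

A *coincidence detector* has the form $h=p_s(s)p_q(q)$ with $p_s,p_q\in[0,1]$. We write $\rho_K^\wedge$ for the ratio when the supremum is restricted to these. With $\mu_s=P(p_s)$, $\mu_q=Q(p_q)$ and $\mu_{sq}=\mathcal D(p_sp_q)$, CoAD maximizes

$$\hat F_\beta=(1+\beta^2)\,\frac{\mu_{sq}-\mu_s\mu_q}{\mu_{sq}+c}\cdot\frac{1-\mu_{sq}}{(1-\mu_s)(1-\mu_q)}\tag{1}$$

subject to $0<\mu_{sq}$ and $\mu_s,\mu_q\le1/2$.

Asymptotic notation refers to $\alpha\to0$. It may depend on $K$ and $\beta$, and is uniform in everything else. Proofs are in the Appendix.

### 2.1 The Optimal Ratio

Although $\mathcal D$ may have a continuum of explanations, their anomalous parts lie in a small linear space. For $K=1$, fix one explanation and let $X=P_1-P$ and $Y=Q_1-Q$. Every explanation then satisfies

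$$N_\omega/\alpha=(P\times Q+X\times Y)+t\,X\times Q+t^{-1}P\times Y\tag{2}$$

for some $t\ne0$. The data determine the first term. The other two describe evidence in a single input, and their weights are unknown. Hedging over these three directions costs at most a factor of three. For general $K$ there are $2K+1$ directions, up to a remainder that is small relative to $F^*_\omega$.

**Theorem 2.1.** *For every $\mathcal D$ there is a detector $h$ such that, for all explanations $\omega$,*

$$F_\omega(h)\ge\Big(\frac1{2K+1}-\zeta\Big)F^*_\omega,\qquad \zeta=2\alpha+\frac{2\sqrt{\alpha(2+\beta^2)}}{\beta^2}.$$

*For $K=1$ this holds with $\zeta=0$, so $\rho_1(\alpha,\beta)\ge1/3$ for all $\alpha$ and $\beta$.*

The guarantee does not depend on the strength of the coincidence signal. For $K=1$ it also needs no new features. The detector can be taken to be a function of the scores $\mathbb E[p_q\mid s]$ and $\mathbb E[p_s\mid q]$, for any two models with nonzero covariance. These are the scores that CoAD thresholds [1, Theorem 2.3].

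Our main lower bound shows that a detector can be forced to pay separately for all $2K+1$ directions.

**Theorem 2.2.** *Fix $K$ and $\beta$. For all small $\alpha$ there is a law $\mathcal D$, with $2K+1$ values per input, that has explanations $\omega_0,\dots,\omega_{2K}$ such that every detector satisfies*

$$\sum_{j=0}^{2K}\frac{F_{\omega_j}(h)}{F^*_{\omega_j}}\le1+O(\alpha^{1/9}).\tag{3}$$

*Together with Theorem 2.1, this gives*

$$\lim_{\alpha\to0}\rho_K(\alpha,\beta)=\frac1{2K+1}.$$

Inequality (3) is preserved by expectations, so it also covers randomized methods and methods that see only a sample.

For $K=1$, each input takes a common value $0$, a rare "faint" value $f$, and a much rarer "loud" value $\ell$. Table 1 shows the mechanism. Each explanation has its own best cell, and the other two cells are nearly worthless to it. The three cells have almost equal mass, much larger than $\alpha$, so alarms in one cell dilute the precision gained in another. Cells such as $(\ell,\ell)$ would suit every explanation, but they hold too few anomalies to matter.

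| | $(f,f)$ | $(\ell,0)$ | $(0,\ell)$ |
|---|---|---|---|
| $\omega_0$ | $\varepsilon^5$ | $\varepsilon^6$ | $\varepsilon^6$ |
| $\omega_1$ | $\varepsilon^5$ | $\varepsilon^4$ | negligible |
| $\omega_2$ | $\varepsilon^5$ | negligible | $\varepsilon^4$ |

*Table 1: Order of magnitude of the anomaly probability in each cell, for $K=1$ and $\varepsilon=\alpha^{1/9}$.*

These three explanations all have $t>0$ in (2), so they agree about which single-input models are better than random. The assumption in [1] that the models are no worse than random therefore does not remove the obstruction.

### 2.2 Properties of Certificates and Coincidence Detectors

One way to try to improve CoAD is to replace $\hat F_\beta$ by a tighter lower bound. The tightest bound valid in all explanations is $\inf_\omega F_\omega(h)$. Its maximum,

$$C(\mathcal D)=\max_h\inf_\omega F_\omega(h),$$

is the *best certifiable score*. The next theorem shows that attaining this score conflicts with competing against supervision.

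**Theorem 2.3.** *Fix $K$, $\beta$ and $\lambda,\rho\ge0$. There is a label-free method with*

$$F_\omega(h)\ge(1-o(1))\max\{\lambda\,C(\mathcal D),\ \rho\,F^*_\omega\}\quad\text{for all }\mathcal D\text{ and }\omega$$

*if and only if $\max\{\lambda,\rho\}+2K\rho\le1$.*

*Moreover, on the law of Theorem 2.2, suppose that $F_{\omega_0}(h)$ is at least $C(\mathcal D)$ or at least the maximum of $\hat F_\beta$. Then $F_{\omega_j}(h)=O(\alpha^{1/9})F^*_{\omega_j}$ for every $j\ge1$.*

A method whose true score always meets CoAD's certificate thus has no constant ratio, whatever form its detector takes.

Another approach is to keep the form $p_sp_q$ and change the training objective. The next theorem gives the limit of this approach, including the leading constant.

**Theorem 2.4.** *For fixed $K$ and $\beta$,*

$$\rho_K^\wedge(\alpha,\beta)=(1+o(1))\,\frac{\beta\sqrt\alpha}{2}.$$

*This ratio is attained by models with $\mu_s,\mu_q=(1+o(1))\beta\sqrt\alpha$.*

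In the hard instance, the supervised competitor is itself a coincidence detector. The loss arises because a product cannot hedge well between trusting $s$ and trusting $q$. Our optimal models hedge by firing with probability at least $\beta\sqrt\alpha$ on every example, so that neither can fully veto the other. By contrast, $\hat F_\beta$ has nearly categorical maximizers [1, Theorems 2.3 and 2.4].

## 3 Related Work

### 3.1 Learning and evaluation from independent views

The closest work is [1], which supplies the setting and the objective. It proves $\hat F_\beta\le F_\beta$ for categorical models that are no worse than random, and it describes the maximizers of $\hat F_\beta$. Later applications use covariance and correlation objectives [2, 3]. The impossibility part of Theorem 2.4 applies to any objective, provided the final alarm is a logical AND, as it is in [3].

Conditional independence of two views is also the co-training assumption of Blum and Mitchell [10]. Blanchard et al. [6] obtain consistent classification in that setting from a weak predictor and further conditions on the classes. Steinhardt and Liang [7] estimate risk without labels from three views. Polo et al. [9] bound the precision, recall and $F_1$ of a given classifier under weak supervision. We are not aware of an earlier constant-factor guarantee against the supervised $F_\beta$ for two unlabeled views without identifying conditions, or of a matching lower bound.

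### 3.2 Partial identification and hedging

Hall and Zhou [4] showed that a two-class mixture with two independent coordinates is determined up to two parameters, and that a third coordinate identifies it. Equation (2) is their family with $\alpha$ fixed, and our lower bound moves along that family one anomaly type at a time. Hohmann and Holzmann [5] restore identification through tail conditions. Henry, Kitamura and Salanié [8] describe identified sets with more components.

The contrast between maximin decisions and diversified decisions is familiar from Manski's work on treatment choice [11]. Our hedging lemma (Lemma A.1) uses the Charnes–Cooper normalization [12]. It is a relative of the classical bound on Minkowski asymmetry by dimension, and of its information-storage form [13, Corollary 2]. We do not claim that lemma as new. The contributions here are the reduction to $2K+1$ dimensions, the mixtures that make the bound tight, and the results on certificates and coincidence detectors.

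## 4 Examples

The supervised scores in Theorem 2.2 tend to zero. We now show that a loss of order $K$ remains when supervision is almost perfect.

### 4.1 Nearly separable data

Let both inputs take values in $\{0,\dots,K\}$, and let $r\in(0,1)$ and $\alpha<1/K$. Let $V$ give mass $v=\alpha(1-r)/(1-\alpha r)$ to each nonzero value and the rest to $0$. Define

$$\mathcal D_r=(1-\alpha r)\,V\times V+\frac{\alpha r}K\sum_{j=1}^K\delta_{(j,j)}.$$

Roughly, $r$ is the share of anomalies that appear in both inputs.

**Proposition 4.1.** *The law $\mathcal D_r$ has $2K$ explanations with $F^*_\omega\ge1-O(\alpha)$. Over these explanations,*

$$\max_h\min_\omega F_\omega(h)=(1+\beta^2)\max\Big\{\frac r{r+\beta^2},\ \frac1{r+2K(1-r)+\beta^2}\Big\}+O(\alpha).$$

The two terms are the scores of flagging only the matches $s=q\ne0$ and of flagging everything except $(0,0)$. For $\beta=1$ and small $r$ and $\alpha$, the value approaches $2/(2K+1)$, twice the ratio in Theorem 2.1. With three anomaly types and $r=1/5$, supervision reaches $F_1\approx1$ and no label-free method can guarantee more than about $1/3$.

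### 4.2 The CoAD solution

**Proposition 4.2.** *Let $K=1$, and let $\alpha$ be small enough in terms of $\beta$. For every $r\in(0,1)$, the unique CoAD solution on $\mathcal D_r$ is $p_s=s$, $p_q=q$. In both explanations of Proposition 4.1 we have $F^*_\omega=1$, while this solution scores*

$$\frac{(1+\beta^2)\,r'}{r'+\beta^2},\qquad r'=r+(1-r)v.$$

As $r\to0$ we have $r'\to\alpha$, so the worst-case ratio of CoAD is $O(\alpha)$. Taking $r'=1/2$ gives the example in the Introduction.

### 4.3 Limitations

The positive results use the exact law $\mathcal D$, the true $\alpha$, and unrestricted randomized detectors. We give no sample complexity bound or training algorithm. The ratios are shown to be sharp only as $\alpha\to0$, and for $K\ge2$ Theorem 2.1 is informative only when $\zeta<1/(2K+1)$.

The extremal instances have a weak coincidence signal, so they do not conflict with the experiments in [1]. When $\hat F_\beta$ is close to $1$ and the assumptions of [1] hold, its lower bound already shows that little is lost.

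## 5 Conclusion

Two informative, conditionally independent inputs and a known anomaly fraction guarantee one third of the supervised $F_\beta$. For rare anomalies they guarantee no more. With $K$ linearly independent anomaly types, the limiting ratio is $1/(2K+1)$. Reaching any constant ratio requires a detector that is not a product of two models, and it requires giving up part of the certifiable score. It remains open how many unlabeled examples are needed to approach these ratios.

## A Label-Free Detection (Proofs)

Write $\theta_\omega=F^*_\omega/(1+\beta^2)\le1$ and $L=1+2/\beta^2$. We use three elementary facts.

First, the space $\mathcal P=\operatorname{span}(P_0,\dots,P_k)$ depends only on $\mathcal D$. Indeed, linear independence makes $\psi\mapsto(Q_i(\psi))_i$ a surjection from bounded functions onto $\mathbb R^{k+1}$. Hence $\mathcal P$ is the set of measures $\int\psi(q)\,\mathcal D(\cdot,dq)$. It has dimension at most $K+1$, and its members are absolutely continuous with respect to $P$. The same holds for $\mathcal Q=\operatorname{span}(Q_0,\dots,Q_k)$.

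Second, $P\times Q-(1-\alpha)^2P_0\times Q_0$ is nonnegative and has mass at most $2\alpha$. Every detector therefore satisfies

$$(P\times Q)(h)+c\le\mathcal D(h)+2\alpha+c\le L\,(\mathcal D(h)+c).\tag{4}$$

Third, $(1-\alpha)P_0\le P$ and $(1-\alpha)Q_0\le Q$. In every explanation, the false positives of a coincidence detector therefore satisfy

$$\mu_{sq}-N_\omega(p_sp_q)\le\frac{\mu_s\mu_q}{1-\alpha}.\tag{5}$$

### A.1 The Optimal Ratio (Proofs)

**Lemma A.1.** *Let $\nu$ be a probability measure. Let $\mathcal H\subset L^\infty(\nu)$ be a nonempty, convex, weak-star closed set of $[0,1]$-valued functions, and let $G:\mathcal H\to(0,\infty)$ be affine and weak-star continuous. Let $\mathcal N$ be a family of finite nonnegative measures, absolutely continuous with respect to $\nu$, whose span has dimension at most $d$. Then some $h\in\mathcal H$ satisfies*

$$\frac{N(h)}{G(h)}\ge\frac1d\max_{h'\in\mathcal H}\frac{N(h')}{G(h')}\qquad\text{for all }N\in\mathcal N.$$

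*Proof.* For $h_1,\dots,h_n\in\mathcal H$ and a probability vector $x$, let $h$ be their convex combination with weights proportional to $x_j/G(h_j)$. Then, for every $N$,

$$\frac{N(h)}{G(h)}=\sum_jx_j\frac{N(h_j)}{G(h_j)}.\tag{6}$$

The set $\mathcal H$ is weak-star compact, and each required inequality defines a closed subset. It therefore suffices to treat finitely many measures $N_1,\dots,N_n$. We may assume that their maxima $\theta_i$ are positive. Let $h_i$ attain $\theta_i$, and set

$$M_{ij}=\frac{N_i(h_j)}{\theta_i\,G(h_j)}.$$

This matrix is nonnegative, has unit diagonal, and has rank at most $d$.

For any probability vector $y$, the matrix $\operatorname{diag}(y)M$ has trace $1$ and at most $d$ nonzero eigenvalues, counted with multiplicity. Its spectral radius is thus at least $1/d$. The spectral radius is at most the largest column sum, so $\max_j\sum_iy_iM_{ij}\ge1/d$. By the minimax theorem, some probability vector $x$ has $(Mx)_i\ge1/d$ for all $i$. Now apply (6). ∎

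**Proof of Theorem 2.1.** We use Lemma A.1 with $\nu=P\times Q$, with $\mathcal H$ the set of all detectors, and with $G(h)=\mathcal D(h)+c$.

*One anomaly type.* We have $P_0-P=-\frac\alpha{1-\alpha}X$ and $Q_0-Q=-\frac\alpha{1-\alpha}Y$. Hence

$$\mathcal D-P\times Q=\frac\alpha{1-\alpha}\,X\times Y\ne0.$$

A nonzero product determines its factors up to reciprocal scalars. Any other explanation therefore has anomalous class $(P+tX)\times(Q+Y/t)$ for some $t\ne0$. This proves (2), and the lemma applies with $d=3$.

For the remark after the theorem, note that the $\nu$-densities of $\mathcal D$ and of every $N_\omega$ are functions of $dX/dP$ and $dY/dQ$. Replacing $h$ by its $\nu$-conditional expectation given these two functions changes no score. Finally,

$$\mathbb E[p_s\mid q]=\mu_s+\frac\alpha{1-\alpha}X(p_s)\frac{dY}{dQ},$$

and $X(p_s)\ne0$ when the models have nonzero covariance. The other input is symmetric.

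*Several anomaly types.* Let $A\in\mathcal P$ and $B\in\mathcal Q$ be the marginals of $N_\omega$. Both have mass $\alpha$. The normal part of $\mathcal D$ is $(P-A)\times(Q-B)/(1-\alpha)$, so

$$N'_\omega:=N_\omega+\frac{A\times B}{1-\alpha}=\mathcal D+\frac{A\times Q+P\times B-P\times Q}{1-\alpha}.$$

The right side is affine in $(A,B)$, and this pair lies in an affine space of dimension at most $2K$. The nonnegative measures $N'_\omega$ therefore span at most $2K+1$ dimensions. Since $N'_\omega\ge N_\omega$, the lemma gives a single $h$ with

$$\frac{N'_\omega(h)}{G(h)}\ge\frac{\theta_\omega}{2K+1}\quad\text{for all }\omega.\tag{7}$$

It remains to bound the added term relative to $\theta=\theta_\omega$. A function $\phi$ of one input with values in $[0,1]$ is a detector. Thus $A(\phi)\le\theta(P(\phi)+c)$, and likewise $B(\phi)\le\theta(Q(\phi)+c)$. Applying these bounds to the sections of $h$, one input at a time, gives

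$$(A\times B)(h)\le\theta\,(P\times B)(h)+\theta c\alpha\le\theta^2\big((P\times Q)(h)+c\big)+\theta c\alpha.$$

We also have $(A\times B)(h)\le\alpha^2$. By (4) and $G(h)\ge c$,

$$\frac{(A\times B)(h)}{G(h)}\le\alpha\theta+\min\Big\{L\theta^2,\frac\alpha{\beta^2}\Big\}\le\theta\Big(\alpha+\frac{\sqrt{L\alpha}}\beta\Big)=\frac{\zeta\theta}2.$$

Since $1/(1-\alpha)\le2$, subtracting the added term from (7) proves the theorem. ∎

**Proof of Theorem 2.2.** Put $\varepsilon=\alpha^{1/9}$.

*The distribution.* Each input takes values in $\{0,\ell_1,\dots,\ell_K,f_1,\dots,f_K\}$. Let $V(\ell_i)=\varepsilon^8$ and $V(f_i)=\varepsilon^4$, with the remaining mass $1-O(\varepsilon^4)$ at $0$. Define

$$U_i=\varepsilon^3\delta_{\ell_i}+(1-\varepsilon^3)\delta_{f_i},\qquad V_i[x]=(1-x)V+xU_i,$$

$$\mathcal D=(1-\alpha)\,V\times V+\frac\alpha K\sum_{i=1}^KV_i[\varepsilon^2]\times V_i[\varepsilon^2].$$

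The measures $V,U_1,\dots,U_K$ are linearly independent, because only $V$ charges $0$ and the $U_i$ have disjoint supports. So this decomposition is an explanation, which we call $\omega_0$.

*The other explanations.* Let

$$\tau=\frac{\alpha/K}{1-\alpha+\alpha/K}\le\alpha,\qquad\sigma=\tau(1-\varepsilon^2).$$

For $1\le i\le K$, obtain $\omega_i$ from $\omega_0$ by replacing the normal class with $V_i[x_0]\times V_i[y_0]$ and type $i$ with $V_i[x_1]\times V_i[y_1]$, where

$$(x_0,y_0)=(-\sigma,\ \sigma\varepsilon^2),\qquad(x_1,y_1)=(1-\sigma,\ \varepsilon^4+\sigma\varepsilon^2).$$

All weights and all other types are unchanged.

A mixture of measures $V_i[x]\times V_i[y]$ depends only on the means of $x$ and $y$ and on their covariance. The two affected classes have relative weights $1-\tau$ and $\tau$. Both before and after the replacement, the two means equal $\tau\varepsilon^2$ and the covariance equals $\tau(1-\tau)\varepsilon^4$. Hence $\mathcal D$ is unchanged.

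The new factors are probability measures, since $x_1,y_0,y_1\in[0,1]$ and $\sigma U_i\le V$. Linear independence is preserved because $x_0\ne x_1$ and $y_0\ne y_1$. As $\mathcal D$ is symmetric, exchanging the inputs in $\omega_i$ gives a further explanation $\omega_{K+i}$.

*Normalization.* Put $R_j=KN_{\omega_j}/\alpha$ and $\Delta=\Delta(h)=\varepsilon^{-8}(\mathcal D(h)+c)$. Then

$$F_{\omega_j}(h)=\frac{(1+\beta^2)\varepsilon}K\cdot\frac{R_j(h)}\Delta,\qquad\Delta\ge\beta^2\varepsilon,\qquad(V\times V)(h)\le2\varepsilon^8\Delta.$$

Define

$$z_0=\frac{\sum_ih(f_i,f_i)}\Delta,\qquad z_i=\frac{h(\ell_i,0)}\Delta,\qquad z_{K+i}=\frac{h(0,\ell_i)}\Delta.$$

Each of these $3K$ cells has $\mathcal D$-mass between $(1-\alpha)V(0)\varepsilon^8$ and $\varepsilon^8+\varepsilon^9$. Therefore

$$\sum_{j=0}^{2K}z_j\le1+O(\varepsilon).\tag{8}$$

*Upper bounds for an arbitrary detector.* Using $\delta_{f_i}\le\varepsilon^{-4}V$,

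$$(U_i\times V)(h)\le\varepsilon^3\big(h(\ell_i,0)+O(\varepsilon^4)\big)+\varepsilon^{-4}(V\times V)(h)\le\varepsilon^3\big(z_i+O(\varepsilon)\big)\Delta.$$

The same bound holds for $V\times U_i$, with $z_{K+i}$ in place of $z_i$. Also,

$$\sum_i(U_i\times U_i)(h)\le\sum_ih(f_i,f_i)+2K\varepsilon^3\le\big(z_0+O(\varepsilon^2)\big)\Delta.$$

We have $R_0\le\sum_i(V+\varepsilon^2U_i)\times(V+\varepsilon^2U_i)$. Expanding the products and using the bounds above gives

$$R_0(h)/\Delta\le\varepsilon^4\big(z_0+O(\varepsilon)\big).\tag{9}$$

In $R_i$, the unchanged types contribute at most $R_0(h)=O(\varepsilon^4)\Delta$. Type $i$ is bounded by $(V+U_i)\times(V+2\varepsilon^4U_i)$, so it contributes at most $(U_i\times V)(h)+O(\varepsilon^4)\Delta$. With the symmetric bound for $R_{K+i}$, this gives

$$R_j(h)/\Delta\le\varepsilon^3\big(z_j+O(\varepsilon)\big)\qquad(1\le j\le2K).\tag{10}$$

*The supervised scores.* The indicator of any one of the $3K$ cells has $\Delta=1+O(\varepsilon)$. Moreover,

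$$R_0(\{(f_1,f_1)\})\ge\varepsilon^4(1-\varepsilon^3)^2,\qquad R_i(\{(\ell_i,0)\})\ge x_1\varepsilon^3(1-y_1)V(0),$$

and symmetrically for $R_{K+i}$. Combining these with (8)–(10),

$$F^*_{\omega_0}=\frac{(1+\beta^2)\varepsilon^5}K\big(1+O(\varepsilon)\big),\qquad F^*_{\omega_j}=\frac{(1+\beta^2)\varepsilon^4}K\big(1+O(\varepsilon)\big)\quad(j\ge1).\tag{11}$$

Hence $F_{\omega_j}(h)/F^*_{\omega_j}\le z_j+O(\varepsilon)$ for every $j$. Summing and applying (8) proves (3). ∎

### A.2 Properties of Certificates and Coincidence Detectors (Proofs)

**Proof of Theorem 2.3.** The maximum defining $C(\mathcal D)$ is attained, because $\inf_\omega F_\omega$ is weak-star upper semicontinuous.

*Sufficiency.* The condition gives $x:=(2K+1)\rho\le1$. Use (6) to combine the detector of Theorem 2.1, with weight $x$, and a detector attaining $C(\mathcal D)$, with weight $1-x$. The result satisfies

$$F_\omega(h)\ge(1-o(1))\,\rho F^*_\omega+(1-x)\,C(\mathcal D).$$

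This gives the required fraction of $F^*_\omega$. It also gives the required fraction of $C(\mathcal D)$, since $F^*_\omega\ge C(\mathcal D)$ and $\rho+1-x=1-2K\rho\ge\lambda$.

*Necessity.* On the law of Theorem 2.2, take $p_s=\mathbf 1\{s=f_1\}$ and $p_q=\mathbf 1\{q=f_1\}$. Then

$$\mu_s=\mu_q\le\varepsilon^4+\alpha\varepsilon^2,\qquad\mu_{sq}\ge(1-\alpha)\varepsilon^8+\frac\alpha K\varepsilon^4(1-\varepsilon^3)^2.$$

It follows that

$$\mu_{sq}-\frac{\mu_s\mu_q}{1-\alpha}\ge\frac\alpha K\varepsilon^4\big(1-O(\varepsilon)\big),\qquad\mu_{sq}+c=\varepsilon^8\big(1+O(\varepsilon)\big).$$

Inequality (5) holds in every explanation, so (11) gives $C(\mathcal D)\ge(1-O(\varepsilon))F^*_{\omega_0}$. The last factor in (1) is at least $1$, so the maximum of $\hat F_\beta$ satisfies the same lower bound.

A method with the stated guarantee therefore makes term $0$ of (3) at least $\max\{\lambda,\rho\}-o(1)$, and every other term at least $\rho-o(1)$. This proves necessity. Under the hypothesis of the last assertion, term $0$ is at least $1-O(\varepsilon)$, which leaves $O(\varepsilon)$ for the others. ∎

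**Proof of Theorem 2.4.** Put $\gamma=\sqrt c=\beta\sqrt\alpha$.

*No coincidence detector does better.* Take binary inputs and one anomaly type. With $\xi=\alpha^{1/4}$ and $m=\alpha\xi$, define $\omega$ by

$$P_0(1)=0,\quad P_1(1)=\xi,\qquad Q_0(1)=m(1-\alpha^2),\quad Q_1(1)=m(1+\alpha-\alpha^2).$$

Then $P(1)=Q(1)=m$. A $2\times2$ table with equal marginals is symmetric, so exchanging the inputs gives a second explanation. Given $p_s,p_q$, we may therefore assume $\mu_q\le\mu_s$ and evaluate the detector under $\omega$.

Both $Q_0$ and $Q_1$ lie between $(1-\alpha)Q$ and $(1+\alpha)Q$. In particular, $\mu_{sq}\ge(1-\alpha)\mu_s\mu_q$. Also $P_1(p_s)\le\xi+\mu_s$, because $P_1(0)\le P(0)$. Using $\mu_s\mu_q+\gamma^2\ge2\gamma\mu_q$,

$$\frac{F_\omega(p_sp_q)}{1+\beta^2}\le\frac{1+\alpha}{1-\alpha}\cdot\frac{\alpha(\xi+\mu_s)\mu_q}{\mu_s\mu_q+\gamma^2}\le\frac{1+\alpha}{1-\alpha}\,\alpha\Big(\frac\xi{2\gamma}+1\Big).$$

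The detector $\mathbf 1\{s=1\}$ shows that $\theta_\omega\ge\alpha\xi/(\alpha\xi+\gamma^2)$. Therefore

$$\frac{F_\omega(p_sp_q)}{F^*_\omega}\le\frac\gamma2\cdot\frac{1+\alpha}{1-\alpha}\Big(1+\frac{2\gamma}\xi\Big)\Big(1+\frac\xi{\beta^2}\Big)=(1+o(1))\frac\gamma2.$$

*Construction of the models.* Now let $\mathcal D$ be arbitrary. Put $\eta=\gamma^{5/4}$ and $n=\lceil\gamma^{-1/8}\rceil$. Let $\mathcal H$ be the set of functions $\phi(s)\in[0,1]$ with $P(\phi)\le\eta$. For a probability measure $R\in\mathcal P$, define $a(R)=\max_{\phi\in\mathcal H}R(\phi)$.

We build one function that nearly attains $a(R)$ for every such $R$. Start with $u_0=0$. Given $u_j$, apply Lemma A.1 to the measures $(1-u_j)R$, with $G=1$ and $d=K+1$. Call the resulting function $\phi_j$, and set $u_{j+1}=u_j+(1-u_j)\phi_j$. Then

$$R(u_{j+1})-R(u_j)\ge\frac{\max_{\phi\in\mathcal H}R((1-u_j)\phi)}{K+1}\ge\frac{a(R)-R(u_j)}{K+1}.$$

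After $n$ steps,

$$R(u_n)\ge\Big(1-\big(\tfrac K{K+1}\big)^n\Big)a(R),\qquad P(u_n)\le n\eta=o(\gamma).$$

Set $p_s=\gamma+(1-\gamma)u_n$. Define $b(\cdot)$ and $p_q$ in the same way from $\mathcal Q$. These models depend only on $\mathcal D$, $\alpha$ and $\beta$, and they have $\mu_s,\mu_q=(1+o(1))\gamma$.

Fix any explanation $\omega$, and write $a_i=a(P_i)$ and $b_i=b(Q_i)$. By construction,

$$P_i(p_s)\,Q_i(p_q)\ge(1-o(1))(\gamma+a_i)(\gamma+b_i).\tag{12}$$

*Comparison with the supervised optimum.* Choose a threshold $T\ge0$ and a function $\phi\in\mathcal H$ with $P(\phi)=\eta$, such that $\phi=1$ where $dP_i/dP>T$ and $\phi=0$ where $dP_i/dP<T$. Then $T\eta\le P_i(\phi)\le a_i$. Thus $P_i$ is the sum of $\phi P_i$, which has mass at most $a_i$, and $(1-\phi)P_i\le(a_i/\eta)P$. Splitting $Q_i$ in the same way gives, for every detector $h$,

$$(P_i\times Q_i)(h)\le a_i+b_i+\frac{a_ib_i}{\eta^2}(P\times Q)(h).$$

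By (4), as soon as $L\sqrt\gamma\le1$,

$$\frac{(P_i\times Q_i)(h)}{\mathcal D(h)+c}\le\frac{a_i+b_i}{\gamma^2}+\frac{La_ib_i}{\gamma^{5/2}}\le\frac{(\gamma+a_i)(\gamma+b_i)}{\gamma^3}.$$

Multiply by $\pi_i$, sum over $i\ge1$, and maximize over $h$. With (12), this shows that $Z:=N_\omega(p_sp_q)$ satisfies $Z\ge(1-o(1))\gamma^3\theta_\omega$. By (5),

$$\frac{F_\omega(p_sp_q)}{1+\beta^2}\ge\frac Z{Z+(2+o(1))\gamma^2}\ge(1-o(1))\frac\gamma2\,\theta_\omega.$$

The last step uses $\theta_\omega\le1$ and the fact that the middle expression increases with $Z$. ∎

## B Examples (Proofs)

**Proof of Proposition 4.1.** Fix $i\ge1$. Declare anomalous the whole diagonal term of $\mathcal D_r$, together with row $s=i$ of the product term. Their total mass is $\alpha r+(1-\alpha r)v=\alpha$. The classes are as follows:

- The normal class is $V(\cdot\mid s\ne i)\times V$.
- Type $i$ is proportional to $\delta_i\times\big((1-r)V+\frac rK\delta_i\big)$.
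- Each other type $j$ is $\delta_j\times\delta_j$.

The factors in each input are linearly independent, because $V(0)>0$ and $r>0$. Using columns in place of rows gives $K$ more explanations.

Flagging row $i$ and the cells $(j,j)$ with $j\ge1$ finds every anomaly, with false-positive mass at most $Kv^2\le K\alpha^2$. So $F^*_\omega\ge1-O(\alpha)$.

Flagging $(0,0)$ never helps, so assume $h(0,0)=0$. Away from that cell, and up to $O(\alpha^2)$ in total variation, $\mathcal D_r$ puts mass $\alpha r/K$ on each cell $(j,j)$ and mass $\alpha(1-r)$ on each of the $2K$ cells $(j,0)$ and $(0,j)$. To the same accuracy, each $N_\omega$ consists of the diagonal cells and one of those $2K$ cells. Denominators are at least $c$, so these errors change scores by $O(\alpha)$.

Let $x$ be the mean of $h$ on the $K$ diagonal cells, and $z$ its mean on the other $2K$ cells. The average score over the $2K$ explanations is

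$$(1+\beta^2)\,\frac{rx+(1-r)z}{rx+2K(1-r)z+\beta^2}+O(\alpha).$$

The fraction increases with $x$ and is monotone in $z$. Its maximum is therefore at $x=1$ and $z\in\{0,1\}$. Each of these two detectors has the same score in all $2K$ explanations, which proves the formula. ∎

**Proof of Proposition 4.2.** For $K=1$, the label equals $s$ in one explanation and $q$ in the other. Thus $F^*_\omega=1$ and $P(1)=Q(1)=\alpha$. Put $J=\mathcal D_r(\{(1,1)\})=\alpha r'\le\alpha$, and let

$$\kappa=\operatorname{Cov}(s,q)=\alpha r(1-\alpha)(1-v)>0.$$

For a feasible pair, write $x=p_s(1)-p_s(0)$, $y=p_q(1)-p_q(0)$ and $z=p_s(1)p_q(1)$. Then $\mu_{sq}-\mu_s\mu_q=xy\kappa$. Let $\Phi=\hat F_\beta/(1+\beta^2)$. The pair $p_s=s$, $p_q=q$ has

$$\Phi=\frac{\kappa(1-J)}{(1-\alpha)^2(J+c)}\ge\frac\kappa{\alpha+c}.$$

We compare it with every other pair in three cases.

- If $xy\le0$, then $\Phi\le0$.
- If $x,y<0$, then $\mu_{sq}\ge xy(1-2\alpha)$. With $\mu_s,\mu_q\le1/2$, this gives $\Phi\le4\kappa/(1-2\alpha)$, which is less than $\kappa/(\alpha+c)$ for small $\alpha$.
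- If $x,y>0$, then $x\le p_s(1)(1-p_s(0))$ and $1-\mu_s\ge(1-\alpha)(1-p_s(0))$, and likewise for $q$. Also $\mu_{sq}\ge zJ$. Hence
$$\Phi\le\frac\kappa{(1-\alpha)^2}\cdot\frac{z(1-zJ)}{zJ+c}.$$
The derivative in $z$ has the sign of $c-2czJ-z^2J^2\ge c(1-2\alpha)-\alpha^2$, which is positive for small $\alpha$. A maximizer must therefore have $z=1$ and $\mu_{sq}=J$. The cells $(0,1)$ and $(1,0)$ have positive mass, so this forces $p_s(0)=p_q(0)=0$.

The maximizer flags only the cell $(1,1)$, which is entirely anomalous in both explanations. Its true score is $(1+\beta^2)J/(J+c)=(1+\beta^2)r'/(r'+\beta^2)$. ∎
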